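# Superlinear Convergence of a Relaxed Self-Adaptive Projection Method with Corrections for the Consistent Subanalytic Multiple-Set Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C_1,\dots,C_t\subseteq R^n$ and $Q_1,\dots,Q_r\subseteq R^m$ be sublevel sets of finite convex functions, and let $A$ be an $m\times n$ matrix. The multiple-set split feasibility problem (MSSFP) asks for $x\in\bigcap_iC_i$ with $Ax\in\bigcap_jQ_j$. Chen, Guo, Yu, and Chen proved that a relaxed self-adaptive projection method converges whenever a solution exists. We add to their method an occasional small correction, computed from function values alone. The new method still converges on every consistent problem. If the functions are also subanalytic, for instance semialgebraic or real analytic, it converges R-superlinearly: $\|x^k-x^*\|\le\exp(-\exp(ck^{1/n}))$ for all large $k$. Thus $O((\log\log(1/\varepsilon))^n)$ iterations give accuracy $\varepsilon$. No Slater point, linear error bound, smoothness, or uniqueness is assumed. Arithmetic is exact, and the constants depend on the instance, including $n$. For general convex functions, no deterministic method using values and subgradients can guarantee such a rate.

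## 1. Introduction

The multiple-set split feasibility problem (MSSFP) imposes convex constraints on a vector and on its image under an $m\times n$ real matrix $A$:
$$\text{find } x\in\bigcap_{i=1}^tC_i\quad\text{such that}\quad Ax\in\bigcap_{j=1}^rQ_j.\tag{1.1}$$
The case $t=r=1$ is due to Censor and Elfving [1], and the general case to Censor et al. [2]. Throughout,
$$C_i=\{x\in R^n: c_i(x)\le0\},\qquad Q_j=\{y\in R^m: q_j(y)\le 0\},\tag{1.2}$$
where $c_i$ and $q_j$ are finite convex functions. The solution set $S$ is the zero set of the convex residual
$$p(x)=\max\{0,\ c_1(x),\dots,c_t(x),\ q_1(Ax),\dots,q_r(Ax)\}.\tag{1.3}$$

Yang [4] replaced the sets in Byrne's CQ algorithm [3] by half-spaces. Qu and Xiu [5] used an Armijo-like search to avoid estimating $\|A\|$, and Zhao and Yang [6] carried this over to (1.1). Chen, Guo, Yu, and Chen [7] gave a version that treats the sets $C_i$ cyclically. Their main result [7, Theorem 3.6] states that the iterates converge to a solution if $S\ne\emptyset$. It gives no rate, and the error can stay above a multiple of $k^{-1/2}$ even for a semialgebraic problem in the plane (Example 3.8).

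The known fast rates for projection methods depend on regularity. CQ algorithms converge linearly under bounded linear regularity [8, 9]. Semialgebraic problems in general satisfy only a Hölder error bound, and the rates obtained from it in [10, 11] are sublinear. Pang [12] obtained superlinear convergence under a condition on the normal cones at the limit. Charisopoulos and Davis [13] obtained it under semismoothness and the linear error bound $\operatorname{dist}(x,S)\le\kappa p(x)$. These conditions typically fail when the sets touch tangentially.

Cutting-plane methods need no regularity. Given a ball that meets $S$, they reach residual $\varepsilon$ with $O(\log(1/\varepsilon))$ evaluations in fixed dimension, and this order is optimal for general convex functions [14].

In this paper we pass this logarithmic order for subanalytic data, without assuming regularity. We keep the projection step of [7] and spend at most two evaluations of $p$ per iteration on preparing a correction. Theorem 3.7 shows that the iterates converge to some $x^*\in S$ whenever $S\neq\emptyset$. If the $c_i$ and $q_j$ are also subanalytic, then
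$$\|x^k-x^*\|\le\exp\big(-\exp(ck^{1/n})\big)\quad\text{for all large }k,\tag{1.4}$$
where $c>0$ depends on the instance. The method uses no formulas for the functions, no Lipschitz constant, and no error bound exponent. We know of no earlier method of this kind that converges superlinearly on all consistent semialgebraic problems.

The correction comes from nested line searches, a classical device [15]. Superlinear line searches for convex functions were studied by Lemaréchal and Mifflin [16]. Our rule for adapting the contraction factor is that of Abbott's quadratic interval refinement [17], which Sagraloff [18] combined with Newton guesses to resolve clusters of polynomial roots. Our contribution is a choice of guesses, with an analysis, that tolerates inexact values and works uniformly over a subanalytic family of convex functions. These two properties allow the searches to be nested.

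## 2. Preliminaries

This section collects the tools we need and proves a lemma on families of convex functions.

**Definition 2.1.** A set is *definable* (globally subanalytic) if it is obtained by finitely many unions, complements, products, and coordinate projections from semialgebraic sets and graphs of restricted analytic functions. A restricted analytic function is the restriction to a compact cube of a function analytic near that cube. A function is definable if its graph is. A family $\{f_z\}$, with $z$ in a definable set, is definable if $(z,x)\mapsto f_z(x)$ is; families of sets are treated likewise. A continuous function on a Euclidean space is *subanalytic* if its restriction to every compact cube is definable.

Real analytic functions and continuous semialgebraic functions are subanalytic, and so are their finite sums, maxima, and compositions. Examples include the $\ell_1$ and $\ell_2$ norms, the largest eigenvalue, log-sum-exp, and the distance to a nonempty semialgebraic set.

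**Lemma 2.2** (see [19, 20]).

1. *A set described by a first-order formula involving definable sets is definable. In particular, finite infima, finite suprema, and one-sided derivatives of definable functions are definable.*
2. *In a definable family of subsets of $R$, the number of connected components is uniformly bounded. In a definable family of functions of one variable, each domain splits into a uniformly bounded number of intervals and points on which the function is monotone.*
3. *If $G:(a,\infty)\to R$ is definable, then $|G(\lambda)|\le\lambda^M$ for some $M$ and all large $\lambda$.*
4. *(Łojasiewicz inequality.) If $f\geq 0$ is continuous and definable on a compact cube $X$, with nonempty zero set $Z$, then $\operatorname{dist}(x,Z)\le Kf(x)^\omega$ on $X$ for some $K>0$ and $\omega\in(0,1]$.*

**Lemma 2.3** (see [7, Lemmas 2.3 and 2.5]). *The projection $P_\Omega$ onto a nonempty closed convex set is nonexpansive, and for $z\in\Omega$,*
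$$\langle x-P_\Omega x,\,z-P_\Omega x\rangle\le0,\qquad \|P_\Omega x-z\|^2\le\|x-z\|^2-\|x-P_\Omega x\|^2.$$
*The subgradients of a finite convex function on a Euclidean space are bounded on bounded sets.*

Let $\Phi:[0,\infty)\to[0,\infty)$ be convex with $\Phi(0)=0$. On the half-line $D_\Phi=\{w:\Phi(w)>0\}$, define the local exponent
$$\chi(w)=\frac{w\,\Phi'(w)}{\Phi(w)},$$
where $\Phi'$ is the right derivative. Convexity gives $\chi\ge1$. Given $B\geq1$ and $\tau>0$, call $h\in D_\Phi$ *regular* if there is $\nu\in[1,B]$ with
$$|\chi(w)-\nu|\le\tau\quad\text{for all }w\in[h,6h].\tag{2.1}$$
Let $E(\Phi,\tau)$ be the set of all other $h\in D_\Phi$.

The next lemma says that $\Phi$ resembles a power function at most scales. This behavior is familiar from the preparation theorem [21]; we prove the form we need directly.

**Lemma 2.4.** *For a definable family of such functions $\Phi$, there are $B,M\geq 1$ with the following property. For every $\Phi$ in the family and $0<\tau\le1/2$, the set $E(\Phi,\tau)$ is covered by at most $M$ intervals $[h,h']$ with $h>0$ and $h'/h\le\tau^{-M}$.*

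*Proof.* We first find $B$ such that every interval $[w,2w]\subseteq D_\Phi$ contains a point with $\chi<B$. If no $B$ worked, then
$$G(\lambda)=\inf\{\Phi(2w)/\Phi(w):\ \Phi\text{ in the family},\ w\in D_\Phi,\ \chi\ge\lambda\text{ on }[w,2w]\}$$
would be finite for all $\lambda$, and definable. Since $\log\Phi$ is locally Lipschitz on $D_\Phi$ with derivative $\chi(w)/w$ almost everywhere, we would have $G(\lambda)\ge2^\lambda$. This contradicts Lemma 2.2(3). Fix such a $B$.

By Lemma 2.2(2), there is $M_0$ such that each $E(\Phi,\tau)$ has at most $M_0$ components and each $\chi$ has at most $M_0$ monotone pieces. Let $T(\tau)$ be the supremum of $1$ and all ratios $h'/h$ with $[h,h']\subseteq E(\Phi,\tau)$ for some $\Phi$.

We claim that $T(\tau)\le6^{NM_0}$ for any integer $N\ge B/\tau+2$. Otherwise some $E(\Phi,\tau)$ contains an interval $[w,6^Nw]$ on which $\chi$ is monotone. Both $[w,6w]$ and $[6^{N-1}w,6^Nw]$ contain points with $\chi<B$, so $1\le\chi<B$ on $[6w,6^{N-1}w]$. By monotonicity, $\chi$ varies by at most $B/(N-2)\le\tau$ on one of the intervals $[6^iw,6^{i+1}w]$, $1\le i\le N-2$. Then $6^iw$ is regular, a contradiction.

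Thus $T$ is finite, definable, and nonincreasing. Lemma 2.2(3), applied to $T(1/\lambda)$, gives $T(\tau)\le\tau^{-M}$ on $(0,1/2]$ for a large enough $M\ge M_0$. $\square$

## 3. Corrected Self-Adaptive Projection Scheme and Convergence Results

We begin with the line search. Let $\varphi$ be a function on $[0,1]$ whose values are supplied approximately, and let $0<\delta\le1/4$. With $\pi=P_{[0,1]}$, extend $\varphi$ to $R$ by
$$\varphi_\delta(u)=\varphi(\pi(u))+|u-\pi(u)|/\delta.$$
Let $v(u)$ be this expression computed from the supplied value at $\pi(u)$, and put
$$d(u)=\frac{v(u+\delta^2)-v(u)}{\delta^2}.$$

To an interval $[a,b]$ of length $h$ we attach three *guesses* for a minimizer. The first is the component $\hat u$ of the solution $(\hat u,\lambda,\lambda')$ of the linear system
$$(u_i-\hat u)\,d(u_i)=\lambda\,v(u_i)+\lambda',\qquad i=2,3,4,\tag{3.1}$$
with $u_i=b+ih$. The second is obtained in the same way with $u_i=a-ih$. The third solves
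$$v(u_+)+d(u_+)(\hat u-u_+)=v(u_-)+d(u_-)(\hat u-u_-),\tag{3.2}$$
where $u_+=b+2h$ and $u_-=a-2h$. A guess is omitted if its system is singular. System (3.1) is Euler's identity for a power function with unknown center, exponent, and additive constant. Equation (3.2) locates a kink.

**Algorithm 3.1.** Start with $[a,b]=[0,1]$ and level $\ell=0$. While $h=b-a>\delta$, perform one *round*:

- If $\ell=0$, let $u=(a+b)/2$. Set $a=u$ if $d(u)<0$, and set $b=u+\delta^2$ otherwise. This round is a success.
- If $\ell\ge1$, let $\theta=2^{-2^\ell}$. For each guess $\hat u$, put $a'=\hat u-\theta h/2$ and $b'=\hat u+\theta h/2$, and test whether
$$d(a')<0<d(b'-\delta^2).\tag{3.3}$$
If some guess passes, replace $[a,b]$ by the first such $[a',b']$; the round is a success. Otherwise it is a failure.

Raise $\ell$ by one after a success and lower it by one after a failure. When the loop ends, return $\pi(a)$. If at any time a computed slope satisfies $|d(u)|\le\delta$, stop at once and return $\pi(u)$.

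**Lemma 3.2.** *Algorithm 3.1 terminates whatever values are supplied. Moreover, let $\mathcal F$ be a definable family of convex $L$-Lipschitz functions on $[0,1]$, with $L\ge1$. There is a constant $K$ with the following property. If $\varphi\in\mathcal F$, $\delta\le1/(L+4)$, and all supplied values have error at most $\delta^4$, then the algorithm requests at most $K\log_2\log_2(1/\delta)$ values, and its output $u$ satisfies*
$$\varphi(u)\le\min\varphi+(L+3)\delta.$$

*Proof.* A success at level $0$ gives a length at most $h/2+\delta^2\le3h/4$. Hence a success at any level $\ell$ increases $\log_2(1/h)$ by at least $2^{\ell-2}$. Failures never outnumber successes, so the algorithm terminates.

*Step 1: accuracy.* Since $1/\delta\ge L$, the function $\varphi_\delta$ is convex, and it has the same minimizers as $\varphi$. Let $\Delta(u)$ be its exact difference quotient on $[u,u+\delta^2]$. Then
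$$|d(u)-\Delta(u)|\le2\delta^2\le\delta/2.\tag{3.4}$$
For any minimizer $u^*$, it follows that $d(u)<-\delta$ implies $u^*>u$, and $d(u)>\delta$ implies $u^*<u+\delta^2$. So $[a,b]$ always contains all minimizers. After the first round, at least one of its endpoints is not a minimizer. Fix a minimizer $u^*$.

If the loop ends with $h\le\delta$, the error is at most $L\delta$. Suppose instead that $|d(u)|\le\delta$. Then $|\Delta(u)|\le2\delta<1/\delta$, so $[u,u+\delta^2]$ meets $[0,1]$. If this interval contains $u^*$, the error is at most $L\delta^2$. Otherwise convexity gives
$$\varphi(u^*)\ge\varphi_\delta(u)+\Delta(u)(u^*-u)\ge\varphi(\pi(u))-3\delta.$$

*Step 2: rounds at regular scales do not fail.* The functions
$$\Phi_\pm(w)=\varphi_\delta(u^*\pm w)-\varphi(u^*),\qquad w\ge0,$$
form a definable family as $\varphi$, $\delta$, $u^*$, and the sign vary. Take $B$ and $M$ from Lemma 2.4. In this step, $c>0$ and the constants in $O(\cdot)$ depend only on $B$.

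Consider a round at level $\ell\ge1$ during which the algorithm does not stop. Put $\tau=\kappa\theta^2$, where $\kappa\in(0,1/4]$ will be chosen small depending only on $B$. We claim that the round succeeds if
$$\tau\ge\delta\quad\text{and}\quad h\notin E(\Phi_+,\tau)\cup E(\Phi_-,\tau).\tag{3.5}$$

By Step 1, the set of minimizers has length less than $h$, so $\Phi_\pm(h)>0$. Under (3.5), therefore, (2.1) holds for $\Phi_\pm$ with some exponents $\nu_\pm\in[1,B]$. Write $\Phi=\Phi_+$ and $\nu=\nu_+$. Integrating $\chi(w)/w$ gives, for $1\le\sigma\le6$,
$$\frac{\Phi(\sigma h)}{\Phi(h)}=\sigma^\nu+O(\tau),\qquad \frac{h\,\Phi'(\sigma h)}{\Phi(h)}=\nu\sigma^{\nu-1}+O(\tau).\tag{3.6}$$

Write $u_i=b+ih=u^*+\sigma_ih$. The numbers $\sigma_2,\sigma_3,\sigma_4$ lie in $[2,5]$ and are spaced one apart. The quotient $\Delta(u_i)$ is the mean of $\Phi'$ over $[\sigma_ih,\sigma_ih+\delta^2]$, and $\delta^2/h<\delta\le\tau$. Since the algorithm does not stop, $\Delta(u_i)>\delta/2$, and (3.6) yields $\Phi(h)\ge c\,\delta h$. The errors in the supplied values are therefore small after normalization:
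$$\delta^4/\Phi(h)=O(\tau),\qquad 2\delta^2h/\Phi(h)=O(\tau).$$
Consequently
$$V_i:=\frac{v(u_i)-\varphi(u^*)}{\Phi(h)}=\sigma_i^\nu+O(\tau),\qquad W_i:=\frac{h\,d(u_i)}{\Phi(h)}=\nu\sigma_i^{\nu-1}+O(\tau).\tag{3.7}$$

*Case 1: $\nu_+-1\ge\sqrt\tau$.* Put $\hat u=u^*+\hat\sigma h$ and $\lambda''=(\lambda\varphi(u^*)+\lambda')/\Phi(h)$. Then (3.1) becomes
$$\hat\sigma W_i+(\lambda-\nu)V_i+\lambda''=\sigma_iW_i-\nu V_i=O(\tau),\qquad i=2,3,4.\tag{3.8}$$
Let $y_i=\sigma_i^\nu$ and $\psi(y)=y^{1-1/\nu}$. By the mean value theorem for divided differences, the determinant with rows $(\nu\psi(y_i),y_i,1)$ has absolute value
$$\tfrac{\nu}{2}\,|\psi''(y)|\,(y_3-y_2)(y_4-y_2)(y_4-y_3)$$
for some $y\in[y_2,y_4]$. Each difference is at least $1$, and $\nu|\psi''(y)|\ge(\nu-1)/(5^{B+1}B)$. By (3.7), the determinant of (3.8) has absolute value at least $c\sqrt\tau-O(\tau)$, which is at least $c\sqrt\tau/2$ for small $\kappa$. The matrix entries are $O(1)$, so Cramer's rule gives $\hat\sigma=O(\sqrt\tau)$.

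*Case 2: $\nu_--1\ge\sqrt\tau$.* Write $u_i=a-ih=u^*-\sigma_ih$. Now $-\Delta(u_i)$ is the mean of $\Phi_-'$ over $[\sigma_ih-\delta^2,\sigma_ih]$. Hence (3.7) holds with $\Phi_-$, $\nu_-$, and $-d$ in place of $\Phi$, $\nu$, and $d$. The argument of Case 1 applies to the second guess, with $\hat u=u^*-\hat\sigma h$.

*Case 3: $\nu_\pm-1<\sqrt\tau$ for both signs.* Put $\hat u=u^*+\hat\sigma h$. By (3.7) and its left-hand version, (3.2) reads
$$\Phi_+(h)\big[(1+O(\sqrt\tau))\hat\sigma+O(\sqrt\tau)\big]=\Phi_-(h)\big[-(1+O(\sqrt\tau))\hat\sigma+O(\sqrt\tau)\big].$$
Dividing by $\Phi_+(h)+\Phi_-(h)$ shows that, for small $\kappa$, the third guess exists and $\hat\sigma=O(\sqrt\tau)$.

Since $\sqrt\tau=\sqrt\kappa\,\theta$, we can fix $\kappa$ so that in every case some guess satisfies $|\hat u-u^*|\le\theta h/4$. Also $\delta^2\le\tau h\le\theta h/4$. For this guess,
$$a'+\delta^2\le u^*\le b'-\delta^2,$$
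so $\Delta(a')\le0\le\Delta(b'-\delta^2)$. All computed slopes exceed $\delta$ in absolute value, so (3.4) gives (3.3). The claim follows.

*Step 3: counting.* Fix $\ell\ge1$ and the corresponding $\tau$. The lengths $h$ at which level $\ell$ fails are covered by at most $2M$ intervals, each with endpoint ratio at most $\tau^{-M}$. For $\tau\ge\delta$ this follows from Step 2 and Lemma 2.4. For $\tau<\delta$, the single interval $[\tau,1]$ suffices. On the scale $\log_2(1/h)$, each interval has length at most
$$M\big(2^{\ell+1}+\log_2(1/\kappa)\big).$$

Between two failures at level $\ell$ there is a success at level $\ell-1$, which increases $\log_2(1/h)$ by at least $2^{\ell-3}$. So the number of failures at each level is bounded in terms of $M$ and $\kappa$ alone.

A round at level $\ell\ge2$ requires $\delta<h\le2^{-2^{\ell-1}}$. Hence only levels $\ell\le1+\log_2\log_2(1/\delta)$ are used. Finally, successes exceed failures by the current level, and each round requests a bounded number of values. This proves the count. $\square$

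We now pass to a function $f$ on $[0,1]^n$ that can be evaluated exactly.

**Algorithm 3.3.** Given $0<\delta\le1/4$, put $\delta_i=\delta^{5^{i-1}}$. Define procedures $\mathcal S_i(u_1,\dots,u_{i-1})$ as follows; each returns a point of the cube and its $f$-value.

- $\mathcal S_{n+1}(u_1,\dots,u_n)$ evaluates $f$ at the given point.
- For $i\le n$, $\mathcal S_i$ runs Algorithm 3.1 with precision $\delta_i$. The value supplied at $u$ is the one returned by $\mathcal S_{i+1}(u_1,\dots,u_{i-1},u)$. If the search outputs $u_i$, then $\mathcal S_i$ returns the result of $\mathcal S_{i+1}(u_1,\dots,u_i)$.

The output of the algorithm is that of $\mathcal S_1$.

**Theorem 3.4.** *Algorithm 3.3 terminates for every $f$. For each definable family of convex $L$-Lipschitz functions on $[0,1]^n$, with $L\ge1$, there is a constant $K$ with the following property. For every $f$ in the family and $\delta\le1/(L+4)$, the algorithm uses at most $K(\log_2\log_2(1/\delta))^n$ evaluations and returns $z$ with*
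$$f(z)\le\min f+(L+4)\delta.$$

*Proof.* Termination follows from Lemma 3.2. Let $f^{(i)}(u_1,\dots,u_i)$ be the minimum of $f$ over the remaining coordinates. The functions $u\mapsto f^{(i)}(u_1,\dots,u_{i-1},u)$ are convex and $L$-Lipschitz, and they form a definable family.

We show by downward induction that the value returned by $\mathcal S_i$ exceeds $f^{(i-1)}(u_1,\dots,u_{i-1})$ by at most $(L+4)\delta_i$. For $i=n+1$ there is no error. If the assertion holds for $i+1$, the values supplied to $\mathcal S_i$ have error at most $(L+4)\delta_i^5\le\delta_i^4$. Lemma 3.2 therefore applies, and the total error is at most $(L+3)\delta_i+\delta_i^4\le(L+4)\delta_i$.

By the same lemma, $\mathcal S_i$ calls $\mathcal S_{i+1}$ at most a constant times $\log_2\log_2(1/\delta)$ times, uniformly in its arguments. Multiplying these $n$ bounds proves the count. $\square$

We return to the MSSFP (1.1) and recall the step of [7, Algorithm 3.4]. Fix $\gamma>0$, $\alpha,\mu\in(0,1)$, and weights $\beta_j>0$. Let $i(k)\in\{1,\dots,t\}$ be congruent to $k+1$ modulo $t$. Given $x^k$, choose $\xi^k\in\partial c_{i(k)}(x^k)$ and $\eta_j^k\in\partial q_j(Ax^k)$, and set
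$$H^k=\{x:c_{i(k)}(x^k)+\langle\xi^k,x-x^k\rangle\le0\},$$
$$Q_j^k=\{y:q_j(Ax^k)+\langle\eta_j^k,y-Ax^k\rangle\le0\},$$
$$g_k(x)=\frac12\sum_{j=1}^r\beta_j\|Ax-P_{Q_j^k}Ax\|^2.$$
A *projection step* is
$$\bar x^k=P_{H^k}\big(x^k-\rho_k\nabla g_k(x^k)\big),\qquad x^{k+1}=P_{H^k}\big(x^k-\rho_k\nabla g_k(\bar x^k)\big),\tag{3.9}$$
where $\rho_k$ is the largest of $\gamma,\gamma\alpha,\gamma\alpha^2,\dots$ for which
$$\rho_k\|\nabla g_k(x^k)-\nabla g_k(\bar x^k)\|\le\mu\|x^k-\bar x^k\|.\tag{3.10}$$
The gradient $\nabla g_k$ has Lipschitz constant $\|A\|^2\sum_j\beta_j$. Hence $\rho_k$ exists and is bounded below by a positive constant.

**Algorithm 3.5.** Let $x^0$ be arbitrary and $k_1=0$. Stage $s=1,2,\dots$ starts from $y^s=x^{k_s}$ and proceeds as follows.

1. Let $X_s$ be the axis-parallel cube with center $y^s$ and side $s^{-2}$. Put
$$\varepsilon_s=2^{-2^{2^s}},\qquad f_s(x)=p(x)+\sqrt{\varepsilon_s}\,\|x-y^s\|.$$
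2. Identify $X_s$ with $[0,1]^n$ by translation and scaling, and run Algorithm 3.3 on $f_s$ with $\delta=\varepsilon_s$. Call its output $z^s\in X_s$. After each evaluation of $f_s$, advance the sequence $\{x^k\}$ by one projection step.
3. Take further projection steps, if necessary, until their number $N_s$ in this stage is at least $2^st$.
4. Set $k_{s+1}=k_s+N_s+1$. Let $x^{k_{s+1}}$ be a point with least residual $p$ among $z^s,x^{k_s},\dots,x^{k_s+N_s}$.

Every stage is finite by Theorem 3.4. Each index $k$ accounts for at most one projection step and two evaluations of $p$, so the work of the searches is included in the iteration count.

The next lemma is a quantitative form of the argument in [7].

**Lemma 3.6.** *Suppose $S\ne\emptyset$. A projection step does not increase the distance to any $z\in S$. For every bounded set $Y$ there is $K$ such that any run of $Nt$ consecutive projection steps starting in $Y$ contains an iterate with $p(x^k)\le K/\sqrt N$.*

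*Proof.* Let $z\in S$, so that $z\in H^k$ and $g_k(z)=0$. Write $x,\bar x,x^+,\rho,G$ for $x^k,\bar x^k,x^{k+1},\rho_k,\nabla g_k$. Lemma 2.3 gives
$$\begin{aligned}\|x^+-z\|^2&\le\|x-z\|^2-\|x-x^+\|^2-2\rho\langle G(\bar x),x^+-z\rangle\\&=\|x-z\|^2-\|x-\bar x\|^2-\|x^+-\bar x\|^2\\&\quad+2\langle x-\bar x-\rho G(\bar x),x^+-\bar x\rangle-2\rho\langle G(\bar x),\bar x-z\rangle.\end{aligned}$$
Since $\langle x-\rho G(x)-\bar x,x^+-\bar x\rangle\le0$, rule (3.10) implies
$$2\langle x-\bar x-\rho G(\bar x),x^+-\bar x\rangle\le\mu^2\|x-\bar x\|^2+\|x^+-\bar x\|^2.$$
Convexity gives $\langle G(\bar x),\bar x-z\rangle\ge g_k(\bar x)$. With $D_k=(\|x^k-\bar x^k\|^2+g_k(\bar x^k))^{1/2}$, we obtain
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-cD_k^2\tag{3.11}$$
for a constant $c>0$. This proves the first assertion.

All runs starting in $Y$ thus stay in one ball, on which the subgradients are bounded. By (3.10), $\|x^{k+1}-x^k\|\le2D_k$. Since $\bar x^k\in H^k$, we have $c_{i(k)}(x^k)\le\|\xi^k\|D_k$. Also
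$$q_j(Ax^k)\le\|\eta_j^k\|\operatorname{dist}(Ax^k,Q_j^k)\le\|\eta_j^k\|\big(\|A\|+\sqrt{2/\beta_j}\big)D_k.$$
Every index $i$ occurs in $t$ consecutive steps, and each $c_i$ is Lipschitz on the ball. Hence
$$p(x^k)\le K'(D_k+\dots+D_{k+t-1})$$
for a constant $K'$. Split the run into $N$ blocks of $t$ steps. By (3.11), the sum of $D_k^2$ over some block is $O(1/N)$. The first iterate of that block has the required residual. $\square$

**Theorem 3.7.** *Suppose the MSSFP (1.1)–(1.2) has a solution, and let $\{x^k\}$ be generated by Algorithm 3.5.*

1. *The sequence $\{x^k\}$ converges to a solution $x^*$.*
2. *If all $c_i$ and $q_j$ are subanalytic, there is $c>0$ such that*
$$\|x^k-x^*\|\le\exp\big(-\exp(ck^{1/n})\big)\quad\text{for all large }k.\tag{3.12}$$
*In particular, $\|x^k-x^*\|^{1/k}\to0$. Moreover, as $\varepsilon\to0$, all iterates after the first $O((\log\log(1/\varepsilon))^n)$ satisfy $\|x^k-x^*\|\le\varepsilon$ and $p(x^k)\le\varepsilon$.*

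*Proof.* Below, $K$ denotes constants independent of $s$ and $k$.

(1) Let $z\in S$. Lemma 3.6 and the inclusion $z^s\in X_s$ give
$$\|x^k-z\|\le\|y^s-z\|\quad(k_s\le k<k_{s+1}),\tag{3.13}$$
$$\|y^{s+1}-z\|\le\|y^s-z\|+\sqrt n\,s^{-2}.$$
Since $\sum s^{-2}<\infty$, the sequence $\|y^s-z\|$ converges and $\{x^k\}$ is bounded. Steps 3 and 4 of the algorithm, together with Lemma 3.6, give
$$p(y^{s+1})\le K2^{-s/2}.\tag{3.14}$$
So any cluster point $x^*$ of $\{y^s\}$ lies in $S$. Taking $z=x^*$ shows that $y^s\to x^*$, and then $x^k\to x^*$ by (3.13).

(2) Choose a compact cube $X$ containing $x^*$, all iterates, and all $X_s$. The restriction of $p$ to $X$ is definable and Lipschitz. By Lemma 2.2(4),
$$\operatorname{dist}(x,S)\le Kp(x)^\omega\qquad(x\in X)\tag{3.15}$$
for some $\omega\in(0,1]$. Put $d_s=\operatorname{dist}(y^s,S)$. By (3.14) and (3.15), $d_s\le s^{-2}/2$ for large $s$. For these $s$, the cube $X_s$ contains $P_Sy^s$, and therefore
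$$\min_{X_s}f_s\le\sqrt{\varepsilon_s}\,d_s.$$

Let $u^\circ$ be the center of $[0,1]^n$. After rescaling, every $f_s$ belongs to the family
$$u\mapsto p\big(y+a(u-u^\circ)\big)+ab\,\|u-u^\circ\|,$$
where $a,b\in(0,1]$ and $y+a([0,1]^n-u^\circ)\subseteq X$. This is a single definable family of convex functions with a common Lipschitz constant. Since $\log_2\log_2(1/\varepsilon_s)=2^s$, Theorem 3.4 gives, for large $s$,
$$N_s\le K2^{sn},\tag{3.16}$$
$$p(z^s)+\sqrt{\varepsilon_s}\,\|z^s-y^s\|\le\sqrt{\varepsilon_s}\,d_s+K\varepsilon_s.\tag{3.17}$$

Both terms on the left of (3.17) are nonnegative. Hence
$$p(y^{s+1})\le p(z^s)\le K\sqrt{\varepsilon_s},\qquad\|z^s-y^s\|\le d_s+K\sqrt{\varepsilon_s}.$$
By (3.15), the first bound gives $d_{s+1}\le K\varepsilon_s^{\omega/2}$. By (3.13) with $z=P_Sy^s$, every $x^k$ with $k_s\le k<k_{s+1}$ is within $2d_s$ of $y^s$. Whichever point is selected in Step 4, it follows that
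$$\|y^{s+1}-y^s\|\le2d_s+K\sqrt{\varepsilon_s}\le K\varepsilon_{s-1}^{\omega/2}$$
for large $s$. Summing over the later stages yields
$$\|x^k-x^*\|\le K\varepsilon_{s-1}^{\omega/2}=K\,2^{-(\omega/2)\,2^{2^{s-1}}}\qquad(k_s\le k<k_{s+1}).\tag{3.18}$$

Finally, (3.16) gives $k<k_{s+1}\le K2^{sn}$, so $2^{s-1}\ge c'k^{1/n}$ for some $c'>0$. Substituting this in (3.18) proves (3.12) for any positive $c<c'\ln2$. The remaining assertions follow from (3.12) and the Lipschitz continuity of $p$ on $X$. $\square$

Neither the correction nor the hypothesis on the data can be omitted from Theorem 3.7(2).

**Example 3.8.** Let $n=m=2$, $t=r=1$, $A=I$, $q_1\equiv-1$, and $c_1(u,v)=u^2+|v|$. The data are semialgebraic and $S=\{0\}$. Suppose that
$$0<u^2\le1/24,\qquad0<|v|\le2u^2.\tag{3.19}$$
Put $\lambda=(u^2+|v|)/(1+4u^2)\le3u^2$. One projection step gives
$$u_+=u(1-2\lambda),\qquad|v_+|=\frac{u^2(1-4|v|)}{1+4u^2}.$$
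Thus $u^2\ge u_+^2\ge u^2(1-12u^2)\ge u^2/2$ and $0<|v_+|\le u^2$. So (3.19) is preserved, and $u_+^{-2}\le u^{-2}+24$. Started at $(24^{-1/2},1/24)$, the uncorrected method of [7] therefore satisfies
$$\|x^k\|\ge(24(k+1))^{-1/2}.$$
It needs at least of order $\varepsilon^{-2}$ iterations to come within $\varepsilon$ of the solution. Algorithm 3.5 needs $O((\log\log(1/\varepsilon))^2)$.

The last result is a form of the resisting-oracle argument of Nemirovsky and Yudin [14].

**Proposition 3.9.** *Let $n=m=t=r=1$, $A=1$, and $q_1\equiv-1$. Consider any deterministic method that accesses $c_1$ only through a value and a subgradient at successive points $u_0,u_1,\dots$. There is a convex $1$-Lipschitz function $c_1\ge0$, with exactly one zero $x^*$ and a choice of subgradients, for which $|u_k-x^*|\ge4^{-k-1}$ for all $k$.*

*Proof.* Let $I_0=[0,1]$. Given $u_k$, let $I_{k+1}$ be the first or last closed quarter of $I_k$, whichever is farther from $u_k$. Then
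$$\operatorname{dist}(u_k,I_{k+1})\ge|I_{k+1}|=4^{-k-1}.$$
Put $h_i=3^{-i}\operatorname{dist}(\cdot,I_{i+1})$, and answer the query at $u_k$ with the value and right derivative of $\max_{i\le k}h_i$.

Let $c_1=\sup_ih_i$. Its only zero is the common point $x^*$ of the intervals. For $i>k$,
$$h_i(u_k)\le3^{-k-1}\big(\operatorname{dist}(u_k,I_{k+1})+|I_{k+1}|\big)\le\tfrac23h_k(u_k).$$
All $h_i$ are $1$-Lipschitz, so $c_1=\max_{i\le k}h_i$ near $u_k$. Hence every answer is valid for $c_1$. The bound follows from $x^*\in I_{k+1}$. $\square$

## 4. Concluding Remarks

We have added a summable sequence of corrections to the relaxed self-adaptive projection method of [7]. The resulting method converges under the original hypotheses, and it converges R-superlinearly on every consistent problem with subanalytic data. The projection steps provide global convergence and bring the search cube into contact with the solution set. The searches then provide the rate. The proof uses subanalyticity only through Lemma 2.2, so it also covers data definable in any one polynomially bounded o-minimal structure on the real field [19].

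The result is asymptotic. It counts exact evaluations rather than bit operations, its constants are not explicit, and the cost of nesting grows exponentially with $n$. We therefore make no claim about practical efficiency in high dimension. Under the additional hypotheses of [13], the better order $O(\log\log(1/\varepsilon))$ is available. We do not know whether that order can be reached for all consistent subanalytic problems.
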